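# A Short Proof of Markov Optimality in Joint Chance Constrained Safe-Optimal Control with Weakly Continuous Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint chance constrained safe-optimal control, one minimizes the cost of a weighted selection of trajectories whose safe part must carry a prescribed probability. Schmid et al. showed that this finite-horizon problem is solved by a randomized Markov policy on a cost-augmented state space. They assume feasibility, compact inputs, a weakly continuous kernel, continuous non-negative costs, and a closed safe set with absorbing complement. Their proof invokes a general existence theorem for constrained Markov Decision Processes. We prove the same result by one induction over time, using only textbook measure theory. The argument needs no tightness estimate, no compactness theorem for trajectory laws, and no separate reduction to Markov policies. It also shows that there is no duality gap, and it extends to non-absorbing unsafe sets. For compact models with a Lipschitz transition density, we recover their gridding error bound from a union bound.

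## I. Introduction

A vehicle, a robot or a medical device that operates under random disturbances can rarely be kept safe with certainty. A joint chance constraint (JCC) asks instead that the whole trajectory be safe with a given probability. Such problems can be treated by adding a binary safety state to a Markov Decision Process (MDP), see for example [1]. When all trajectories enter the objective, however, a controller may save cost by failing on purpose.

Schmid, Miller, Zeller, Fochesato, Sutter and Lygeros [2] address this by letting the controller weight the trajectories. Their main theorem [2, Theorem III.1] says that an associated constrained MDP has an optimal Markov policy, and that its optimal policies solve the weighted problem. Their proof has five lemmas. One of them is quoted from Feinberg and Piunovskiy [3] and supplies both existence and the Markov property.

The established route to such existence results has three stages. First, the set of trajectory laws of all policies is shown to be weakly compact, a theorem of Schäl [4] and Balder [5]. Second, semicontinuity gives an optimal history-dependent policy. Third, this policy is replaced by one without memory, in the manner of Derman and Strauch [6]. These stages can be seen for discounted problems in [7, Section 3]. The recent work [8] uses sequences of state-input marginals, for which it establishes compactness and a characterization by balance equations. This literature covers much more than is needed here, including infinite horizons.

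We shorten the argument by changing its order. We take a limit of the state-input marginals in a compact space containing the state space, where a convergent subsequence always exists. We read off a Markov policy from this limit *before* knowing that the limit is concentrated on the state space. One induction then shows that running this policy reproduces the limit. That identity gives the conclusions of the first and third stages together.

The ingredients are classical. Compactification and disintegration of limit measures are familiar in the convex analytic approach to MDPs [9]. For a constant sequence of policies, our induction is essentially that of [6]. The statement of our only lemma can also be deduced from the theory in [4]–[6]. What we offer is the direct proof. Our contributions are the following.

- We give a self-contained proof of [2, Theorem III.1] under its original hypotheses, with general Borel state spaces, unbounded costs and no strict feasibility.
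- Under the same hypotheses, we derive [2, Proposition III.3] and the absence of a duality gap. We also treat closed safe sets whose complement is not absorbing.
- For compact models with a Lipschitz transition density, we prove the gridding bound [2, Theorem III.2] with the same constant and without value functions.

**Outline.** Section II fixes the model and lists the textbook facts that we use. Section III states the results and Section IV concludes. The proofs are in the Appendix, and the whole proof of the main theorem is Appendix A.

**Notation.** We write $[N]=\{0,\dots,N\}$ and $t^+=\max\{t,0\}$, and $\mathbb 1_A$ is the indicator of $A$. A Borel space is a Borel subset of a complete separable metric space. All kernels and functions are Borel measurable. The bounded continuous functions on $Y$ form $C_b(Y)$. Probability measures converge weakly on $Y$ if their integrals of every function in $C_b(Y)$ converge.

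## II. Preliminaries and Problem Formulation

**Markov Decision Process.** The model $\mathcal M$ consists of Borel spaces $\mathcal X$ and $\mathcal U$, a horizon $N$, an initial state $x_0$, and a stochastic kernel $\mathcal Q$ with $x_{k+1}\sim\mathcal Q(\cdot|x_k,u_k)$. A policy $\pi$ draws $u_k\sim\pi_k(\cdot|h_k)$, where $h_k=(x_0,u_0,\dots,x_k)$ is the history. It is Markov if each kernel $\pi_k$ depends only on the current state. Markov policies may thus be randomized. Expectation under $\pi$ is denoted by $\mathbb E^\pi$.

**Joint Chance Constrained Safe-Optimal Control.** Given costs $\ell_0,\dots,\ell_N$ and a safe set $\mathcal X^s\subseteq\mathcal X$, put

$$
L(h_N)=\ell_N(x_N)+\sum_{k=0}^{N-1}\ell_k(x_k,u_k),\qquad S(h_N)=\prod_{k=0}^N\mathbb 1_{\mathcal X^s}(x_k).
$$

The problem of [2] is

$$
\inf_{\pi,a}\ \mathbb E^\pi[a(h_N)L(h_N)]\quad\text{s.t.}\quad\mathbb E^\pi[a(h_N)S(h_N)]\ge\alpha, \tag{1}
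$$

where the weight $a$ ranges over functions with values in $[0,1]$.

**Facts from Measure Theory.** Besides the Stone–Weierstrass theorem, the main proof uses four standard facts, see [10, Chapter 7] and [11, Chapter 1]. None of them concerns control.

- **(F1) Embedding.** Every Borel space is homeomorphic to a Borel subset of a compact metric space.
- **(F2) Subsequences.** On a compact metric space, every sequence of probability measures has a weakly convergent subsequence.
- **(F3) Disintegration.** Every probability measure on a product of two Borel spaces has the form $\nu(dz)\kappa(du|z)$, where $\nu$ is its first marginal and $\kappa$ is a stochastic kernel.
- **(F4) Portmanteau.** On a metric space, $\mu^n\to\mu$ weakly if and only if $\liminf_n\mu^n(O)\ge\mu(O)$ for all open $O$. In that case $\liminf_n\int f\,d\mu^n\ge\int f\,d\mu$ for every lower semicontinuous $f$ that is bounded below.

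The open sets of a subspace $A$ are the sets $O\cap A$. Hence (F4) also shows that if $\mu^n\to\mu$ weakly, and $\mu$ and all $\mu^n$ are concentrated on a Borel set $A$, then $\mu^n\to\mu$ weakly on $A$.

## III. Methodology

### A. Constrained MDP Formulation

We recall the augmented model $\mathcal M^z$ of [2]. Its state is $z_k=(x_k,c_k)\in\mathcal Z=\mathcal X\times\mathcal C$ with $\mathcal C=[0,\infty)$. The first component evolves by $\mathcal Q$, and the second by

$$
c_0=0,\qquad c_{k+1}=m_k(z_k,u_k):=c_k+\ell_k(x_k,u_k). \tag{2}
$$

The input spaces are $\mathcal U_k=\mathcal U$ for $k<N$ and $\mathcal U_N=\{0,1\}$. The last input decides whether the trajectory is counted. We omit the state at time $N+1$ used in [2], since it affects neither cost nor constraint.

We write $\sigma=(\sigma_0,\dots,\sigma_N)$ for a possibly history-dependent policy of $\mathcal M^z$, and set

$$
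F(\sigma)=\mathbb E^\sigma\big[u_N(c_N+\ell_N(x_N))\big],\qquad G(\sigma)=\mathbb E^\sigma\big[u_N\mathbb 1_{\mathcal X^s}(x_N)\big].
$$

The constrained MDP is

$$
J^\star=\inf_\sigma\ F(\sigma)\quad\text{s.t.}\quad G(\sigma)\ge\alpha. \tag{3}
$$

The value $J^\star=\infty$ is allowed. Let $\psi(h_k)$ be the history $h_k$ with the cost states (2) inserted. A policy $\sigma$ defines a pair $(\pi,a)$ by

$$
\pi_k(\cdot|h_k)=\sigma_k(\cdot|\psi(h_k))\quad(k<N),\qquad a(h_N)=\sigma_N(1|\psi(h_N)). \tag{4}
$$

For Markov $\sigma$, the kernels on the right are evaluated at $\big(x_k,\sum_{j<k}\ell_j(x_j,u_j)\big)$, and (4) is the map (6) of [2].

**Assumption 1** (as in [2]).

1. Some pair $(\pi,a)$ satisfies the constraint in (1).
2. $\mathcal U$ is compact and $\mathcal X^s$ is closed.
3. Each $\ell_k$ is continuous with values in $[0,\infty)$.
4. For each $v\in C_b(\mathcal X)$, the map $(x,u)\mapsto\int v(y)\mathcal Q(dy|x,u)$ is continuous.

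In [2, Section III-A], the unsafe set is taken to be a single absorbing state $x^\dagger$. We need only that it is *absorbing*, meaning that $\mathcal Q(\mathcal X^s|x,u)=0$ for all $x\notin\mathcal X^s$ and $u\in\mathcal U$.

**Theorem III.1** (Markov Optimality; [2, Theorem III.1]). *Let Assumption 1 hold and let the unsafe set be absorbing. Then (3) has an optimal policy that is Markov. Moreover, (4) maps every optimal policy of (3), Markov or not, to an optimal solution of (1).*

Appendix A contains the proof. The table shows what replaces each step of the proof through [2] and the general theory.

| Step in the existing route | Replacement in Appendix A |
|---|---|
| Relative compactness of the trajectory laws | One subsequence in a compact space |
| Closedness of that set, then reduction to Markov policies | One induction, equation (6) |
| Weak continuity of the augmented kernel | Not needed, because product test functions suffice |
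| Three lemmas that transfer laws, feasibility and optimality | Conditioning on $h_N$, equation (7) |

For a non-absorbing unsafe set, [2] suggests appending a binary safety state. This can destroy weak continuity. For instance, let $\mathcal X=\mathcal U=[-1,1]$, $\mathcal X^s=[0,1]$ and $x_{k+1}=u_k$. After a safe history, the next binary state is $\mathbb 1_{[0,1]}(u_k)$, which is discontinuous in $u_k$. The intended conclusion holds nevertheless.

**Corollary III.2** (Non-Absorbing Unsafe Sets). *Under Assumption 1 alone, (1) has an optimal solution in which $\pi_k$ depends only on $(x_k,c_k)$, and $a(h_N)=S(h_N)\,b(x_N,c_N)$ for some $b:\mathcal Z\to[0,1]$.*

This solution is Markov once the binary safety state is appended. See Appendix B for the proof.

### B. Approximate Policy Computation

We next consider the gridding abstraction of [2].

**Assumption 2.** The space $\mathcal X=\mathcal X^s\cup\{x^\dagger\}$ is compact, $\mathcal X^s\subset\mathbb R^d$, and the unsafe state $x^\dagger$ is absorbing. On $\mathcal X^s$, the kernel has a Lebesgue density $q$ with

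$$
|q(y|x,u)-q(y|x',u)|\le h_x\|x-x'\|\qquad(x,x',y\in\mathcal X^s,\ u\in\mathcal U).
$$

The costs are then bounded, and we may take $\mathcal C=[0,C_{\max}]$ with $C_{\max}=\sum_k\sup\ell_k$ and $m_k(z,u)=\min\{C_{\max},c+\ell_k(x,u)\}$. This update is continuous and agrees with (2) along every trajectory, so the proof of Theorem III.1 applies to it unchanged.

**Gridding Abstraction.** Partition $\mathcal X^s$ into Borel cells $\mathcal X_1,\dots,\mathcal X_{M_x}$ of diameter at most $\Delta_x$ and volume at most $\overline\mu$, with representatives $x_i^r\in\mathcal X_i$. Partition $\mathcal C$ into finitely many Borel cells with representatives, and fix a finite input set $\mathcal U^r\subseteq\mathcal U$. Let $\xi$ round a state or a cost to its representative, with $\xi(x^\dagger)=x^\dagger$.

The finite model $\mathcal M^{rz}$ starts at $(\xi(x_0),\xi(0))$. At time $k<N$, under $u\in\mathcal U^r$, it moves from $z=(x,c)$ to $(\xi(y),\xi(m_k(z,u)))$, where $y\sim\mathcal Q(\cdot|x,u)$. To run one of its policies on $\mathcal M$, the controller uses the rounded states $\xi(x_k)$ and a virtual cost state. The latter is computed from the rounded states and the inputs by the rule of $\mathcal M^{rz}$.

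**Theorem III.3** (Safety Error Bound; [2, Theorem III.2]). *Let Assumptions 1 and 2 hold, and let a policy satisfy the constraint of (3) on $\mathcal M^{rz}$. When it is run on $\mathcal M$,*

$$
\mathbb P(x_0,\dots,x_N\in\mathcal X^s)\ge\alpha-Nh_xM_x\overline\mu\Delta_x .
$$

The proof in [2] compares value functions, following [12]. Ours, in Appendix C, keeps only probability mass that the two models have in common. This is the idea behind coupling bounds for perturbed kernels, such as those of [13].

### C. Resolving Ambiguity and Duality

To choose among optimal policies, [2] maximizes the constraint value at optimal cost.

**Proposition III.4** (Tie-Breaking; [2, Proposition III.3]). *Under the hypotheses of Theorem III.1, a Markov policy attains $\sup\{G(\sigma):F(\sigma)=J^\star\}$.*

The main theorem of [2] is titled "Strong Duality", although its statement does not involve the dual problem. For completeness we also prove the duality identity. We do not claim that its supremum is attained.

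**Corollary III.5** (No Duality Gap). *Under the hypotheses of Theorem III.1,*

$$
J^\star=\sup_{\lambda\ge0}\ \inf_\sigma\ \big\{F(\sigma)+\lambda(\alpha-G(\sigma))\big\}.
$$

Both proofs are in Appendix D.

## IV. Conclusion & Outlook

Under the hypotheses of [2], an optimal Markov policy is obtained by disintegrating a limit of the marginals of any minimizing sequence. One induction verifies this and takes the place of the general existence theory for constrained MDPs. The induction uses nothing about the cost state except that its update is continuous. It may therefore be useful for other trajectory specifications that can be tracked by a continuously updated memory.

## References

[1] N. Schmid, M. Fochesato, T. Sutter, and J. Lygeros, "Joint chance constrained optimal control via linear programming," *IEEE Control Systems Letters*, 2024. arXiv:2402.19360.

[2] N. Schmid, J. Miller, T. Zeller, M. Fochesato, T. Sutter, and J. Lygeros, "Joint chance constrained safe-optimal control," arXiv:2606.30829, 2026.

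[3] E. A. Feinberg and A. B. Piunovskiy, "Nonatomic total rewards Markov decision processes with multiple criteria," *J. Math. Anal. Appl.*, vol. 273, pp. 93–111, 2002.

[4] M. Schäl, "On dynamic programming: Compactness of the space of policies," *Stochastic Process. Appl.*, vol. 3, pp. 345–364, 1975.

[5] E. J. Balder, "On compactness of the space of policies in stochastic dynamic programming," *Stochastic Process. Appl.*, vol. 32, pp. 141–150, 1989.

[6] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, vol. 37, pp. 276–278, 1966.

[7] E. A. Feinberg, A. Jaśkiewicz, and A. S. Nowak, "Constrained discounted Markov decision processes with Borel state spaces," *Automatica*, vol. 111, 2020. arXiv:1806.00190.

[8] Á. López-Caro, A. Jonsson, and M. Calvo-Fullana, "A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces," arXiv:2612.38091, 2026.

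[9] V. S. Borkar, "Convex analytic methods in Markov decision processes," in *Handbook of Markov Decision Processes*. Kluwer, 2002.

[10] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[11] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[12] A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini, "Approximate model checking of stochastic hybrid systems," *Eur. J. Control*, vol. 16, pp. 624–641, 2010.

[13] A. Abate, F. Redig, and I. Tkachev, "On the effect of perturbation of conditional probabilities in total variation," arXiv:1311.3066, 2013.

[14] K. Ren, T. Ni, and M. Kamgarpour, "A unified approach to risk-constrained reinforcement learning," arXiv:2612.07728, 2026.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proof of Theorem III.1

In the following lemma, $\mathcal C$ may be any Borel space, $c_0$ any point of it, and $m_k:\mathcal Z\times\mathcal U\to\mathcal C$ any continuous updates.

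**Lemma A.1** (Markov Limits). *Let $\mathcal U$ be compact and let $\mathcal Q$ satisfy item 4 of Assumption 1. For every sequence of policies $\sigma^n$, there are a subsequence and a Markov policy $\sigma^\star$ with the following property. For each $k\in[N]$, the law of $(z_k,u_k)$ under $\sigma^n$ converges along the subsequence, weakly on $\mathcal Z\times\mathcal U_k$, to its law under $\sigma^\star$.*

*Proof.* By (F1), regard $\mathcal X$ and $\mathcal C$ as Borel subsets of compact metric spaces $\overline{\mathcal X}$ and $\overline{\mathcal C}$, and put $\overline{\mathcal Z}=\overline{\mathcal X}\times\overline{\mathcal C}$. Let $\mu_k^n$ be the law of $(z_k,u_k)$ under $\sigma^n$. By (F2) and (F3), along a subsequence and for all $k\in[N]$,

$$
\mu_k^n\ \to\ \mu_k=\nu_k(dz)\,\sigma_k^\star(du|z)\qquad\text{weakly on }\overline{\mathcal Z}\times\mathcal U_k,
$$

for some probability measures $\nu_k$ and kernels $\sigma_k^\star$. Restricted to $\mathcal Z$, these kernels form a Markov policy $\sigma^\star$.

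We show by induction that $z_k$ has law $\nu_k$ under $\sigma^\star$. For $k=0$, both measures are the point mass at $z_0$. Suppose that the claim holds at $k$. Then $(z_k,u_k)$ has law $\mu_k$ under $\sigma^\star$. In particular, $\mu_k$ is concentrated on $\mathcal Z\times\mathcal U_k$, so $\mu_k^n\to\mu_k$ weakly on that space by (F4). This is the assertion of the lemma at time $k$.

If $k<N$, take continuous functions $v$ on $\overline{\mathcal X}$ and $w$ on $\overline{\mathcal C}$. The function

$$
\varphi(z,u)=w(m_k(z,u))\int_{\mathcal X}v(y)\,\mathcal Q(dy|x,u),\qquad z=(x,c),
$$

is a product of two functions in $C_b(\mathcal Z\times\mathcal U)$. By the dynamics, every policy $\sigma$ satisfies

$$
\mathbb E^\sigma[v(x_{k+1})w(c_{k+1})]=\mathbb E^\sigma[\varphi(z_k,u_k)]. \tag{5}
$$

Applying (5) first to $\sigma^n$ and then to $\sigma^\star$ gives

$$
\int v(x)w(c)\,d\nu_{k+1}=\lim_n\int\varphi\,d\mu_k^n=\int\varphi\,d\mu_k=\mathbb E^{\sigma^\star}[v(x_{k+1})w(c_{k+1})]. \tag{6}
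$$

By Stone–Weierstrass, the products $v(x)w(c)$ span a dense subspace of $C_b(\overline{\mathcal Z})$. Hence $z_{k+1}$ has law $\nu_{k+1}$ under $\sigma^\star$. ∎

**Step 1: Equivalence of (1) and (3).** Let $(\pi,a)$ be obtained from $\sigma$ by (4). Under $\sigma$, the augmented history equals $\psi(h_k)$ almost surely. So for $k<N$, the input $u_k$ is drawn from $\pi_k(\cdot|h_k)$ and the next state from $\mathcal Q(\cdot|x_k,u_k)$. Thus $h_N$ has the same law as under $\pi$, and $\mathbb E^\sigma[u_N|h_N]=a(h_N)$.

Almost surely, $c_N+\ell_N(x_N)=L(h_N)$ and, by absorption, $\mathbb 1_{\mathcal X^s}(x_N)=S(h_N)$. Conditioning on $h_N$ therefore gives

$$
F(\sigma)=\mathbb E^\pi[aL],\qquad G(\sigma)=\mathbb E^\pi[aS]. \tag{7}
$$

Every pair $(\pi,a)$ arises from some $\sigma$: ignore the cost states, follow $\pi$, and choose $u_N=1$ with probability $a(h_N)$. So the map (4) is onto and preserves both the objective and the constraint value. Hence (3) is feasible, and its optimal policies are mapped to optimal solutions of (1).

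**Step 2: Attainment.** The integrand of $F$ is continuous and non-negative. The integrand of $G$ is the indicator of the closed set $\mathcal X^s\times\mathcal C\times\{1\}$, so its negative is lower semicontinuous. By (F4), for any sequence $\sigma^n$, the subsequence and the Markov policy of Lemma A.1 satisfy

$$
F(\sigma^\star)\le\liminf_nF(\sigma^n),\qquad G(\sigma^\star)\ge\limsup_nG(\sigma^n). \tag{8}
$$

Choose feasible policies $\sigma^n$ with $F(\sigma^n)\to J^\star$. Then $G(\sigma^\star)\ge\alpha$ and $F(\sigma^\star)\le J^\star$, so $\sigma^\star$ is optimal. ∎

### B. Proof of Corollary III.2

We record the accumulated constraint violation, an auxiliary state that also appears in [14]. Let

$$
d_0=0,\qquad d_{k+1}=d_k+\min\{1,\operatorname{dist}(x_k,\mathcal X^s)\}.
$$

The pair $(c_k,d_k)\in[0,\infty)^2$ has a continuous update, so Lemma A.1 applies. Since $\mathcal X^s$ is closed, $S(h_N)$ is the indicator of the closed condition "$d_N=0$ and $x_N\in\mathcal X^s$". Use this indicator in $G$ in place of $\mathbb 1_{\mathcal X^s}(x_N)$. Steps 1 and 2 then need no absorption. They give an optimal pair in which $\pi_k$ depends only on $(x_k,c_k,d_k)$ and $a$ only on $(x_N,c_N,d_N)$.

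Now substitute $0$ for the last argument in each $\pi_k$ and in $a$, and multiply $a$ by $S$. Along a safe history all $d_k$ vanish. Hence the law of $h_N$ restricted to safe histories is unchanged, and so are their weights. Unsafe histories receive weight zero. The constraint value is therefore the same and the cost does not increase. ∎

### C. Proof of Theorem III.3

If $x_0=x^\dagger$, feasibility forces $\alpha\le0$ and there is nothing to prove. Assume that $x_0\in\mathcal X^s$. Put $\delta=h_x\overline\mu\Delta_x$ and $P(j|i,u)=\mathcal Q(\mathcal X_j|x_i^r,u)$. Integrating the Lipschitz bound over $\mathcal X_j$ gives

$$
\mathcal Q(\mathcal X_j|x,u)\ \ge\ P^-(j|i,u):=\big(P(j|i,u)-\delta\big)^+\qquad(x\in\mathcal X_i).
$$

Call $\omega=(j_0,u_0,\dots,u_{N-1},j_N)$ a safe path if $j_k\in\{1,\dots,M_x\}$, $u_k\in\mathcal U^r$ and $x_0\in\mathcal X_{j_0}$. The virtual cost state is determined by the past cells and inputs. Thus, having followed $\omega$ up to $j_k$, the controller chooses $u_k$ with the same probability $s_k(\omega)$ in both models. Successive conditioning gives

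$$
\mathbb P(\mathcal M\text{ follows }\omega)\ \ge\ \prod_{k=0}^{N-1}s_k(\omega)\,P^-(j_{k+1}|j_k,u_k). \tag{9}
$$

Now run $\mathcal M^{rz}$. Whenever it moves from cell $i$ to cell $j$ under input $u$, mark that transition with probability $1-P^-(j|i,u)/P(j|i,u)$, using an independent coin. The right side of (9) is the probability that $\mathcal M^{rz}$ follows $\omega$ without a mark. In each step, the conditional probability of a mark is at most

$$
\max_{i,u}\ \sum_{j=1}^{M_x}\big(P(j|i,u)-P^-(j|i,u)\big)\le M_x\delta .
$$

By feasibility and absorption, $\mathcal M^{rz}$ follows a safe path with probability at least $\alpha$. By the union bound, it does so without a mark with probability at least $\alpha-NM_x\delta$. Summing (9) over all safe paths proves the theorem. ∎

### D. Proofs of Proposition III.4 and Corollary III.5

*Proof of Proposition III.4.* Let $\beta$ be the supremum. Theorem III.1 gives $\beta\ge\alpha$. Choose $\sigma^n$ with $F(\sigma^n)=J^\star$ and $G(\sigma^n)\to\beta$. By (8), some Markov policy has $F(\sigma^\star)\le J^\star$ and $G(\sigma^\star)\ge\beta$. It is feasible for (3), so $F(\sigma^\star)=J^\star$ and it attains $\beta$. ∎

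*Proof of Corollary III.5.* For $p\in\mathbb R$, let $J(p)=\inf\{F(\sigma):G(\sigma)\ge p\}\in[0,\infty]$, so that $J(\alpha)=J^\star$. Choosing $u_N=0$ shows that $J=0$ on $(-\infty,0]$. By (8), $J$ is lower semicontinuous.

The proof of Lemma A.1 uses only two properties of the laws induced by the $\sigma^n$: they start at $z_0$ and they satisfy (5). Both hold for a convex combination of the laws of two policies. Applied to the constant sequence at such a combination, that proof gives a Markov policy with the same law of $(z_N,u_N)$. Hence $J$ is convex.

A proper lower semicontinuous convex function is the supremum of its affine minorants [15, Theorem 12.1]. Let $p\mapsto t+\lambda(p-\alpha)$ be such a minorant of $J$. Since $J$ vanishes on $(-\infty,0]$, we have $\lambda\ge0$. For every $\sigma$,

$$
t+\lambda(G(\sigma)-\alpha)\le J(G(\sigma))\le F(\sigma).
$$

So $t$ is at most the dual value. The supremum of these numbers $t$ is $J^\star$, so $J^\star$ is at most the dual value as well. The reverse inequality holds because $\lambda(\alpha-G(\sigma))\le0$ for every feasible $\sigma$ and every $\lambda\ge0$. ∎
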